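\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\pE}{\widetilde{\mathbf{E}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PSD}{\mathbb{S}_+}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\on}{\{-1,1\}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\STAT}{\mathrm{STAT}}

\title{Statistical Query Lower Bounds Imply\\ Lower Bounds for Semidefinite Relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
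Feldman, Guzm\'an and Vempala converted lower bounds for {\em statistical query} (SQ) algorithms into lower bounds for convex relaxations that are themselves solvable with SQs. They noted that such results are incomparable with lower bounds for linear and semidefinite extended formulations, which fail by overfitting the sample. We show that the standard SQ lower bound does imply a lower bound against every semidefinite extended formulation. If $N$ planted distributions have pairwise correlation at most $\gamma$ and $\chi^2$-divergence at most $\beta$, then every semidefinite relaxation that does not overfit a sample of size $c/\gamma$ has size $\exp(\Omega((\log N/\log(\beta/\gamma))^{1/3}))$. For example, a relaxation that strongly refutes random $k$-SAT with $n^{k/2-\delta}$ clauses has size $2^{n^{\Omega(1)}}$. Similar bounds follow for non-Gaussian component analysis and for random tensors.

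The main tool is a general positivity theorem for pseudo-calibration: on any product space, the low-degree part of a positive semidefinite function is almost positive semidefinite after a small amount of noise. By a separate argument we show that semidefinite relaxations need size $2^{\Omega(n)}$ to beat the random assignment for Max-$k$-SAT or to describe the cut polytope.
\end{abstract}

\tableofcontents

\section{Introduction}

A statistical query (SQ) algorithm \cite{Kea98,FGRVX17} sees its input distribution only through approximate expectations of functions of one sample. This restriction makes unconditional lower bounds possible, and most of them are proved in the same way. One exhibits many distributions that are pairwise almost uncorrelated relative to a reference distribution. The computation is usually short, and it has been carried out for a long list of problems in learning and statistics (e.g., \cite{FGRVX17,DKS17}).

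The strongest known algorithms for many of these problems are convex relaxations, so it is natural to ask what SQ lower bounds say about them. Following \cite{FPV18}, Feldman, Guzm\'an and Vempala \cite{FGV} gave SQ algorithms for broad classes of stochastic convex programs and deduced that an SQ-hard problem has no relaxation in any of these classes. For $k$-SAT on $n$ variables they obtain an exponential lower bound on the dimension of Lipschitz relaxations over $\ell_1$ and $\ell_2$ balls, and a polynomial one for arbitrary bounded relaxations.

This approach does not give superpolynomial bounds for linear programming (LP) or semidefinite programming (SDP) hierarchies, or for extended formulations. It concerns the expected objective, and already an LP of polynomial size gives the correct value for the expected objective of random $k$-SAT. Such a relaxation fails for a different reason: on a finite sample its optimum is much lower than the true one. For this reason the two kinds of lower bounds are described in \cite[Sec.~1.5.1]{FGV} as incomparable. To our knowledge, overfitting of SDPs on random instances has been proved only for specific hierarchies, with a separate argument for each family of problems.

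Here we show that the pairwise correlations behind an SQ lower bound force every small semidefinite relaxation to overfit.

\subsection{Overview of Results}

Let $Z$ be a finite set of solutions and let $v(z,w)$ be the cost of $z\in Z$ on a sample point $w\in\W$. Given a sample $\mathbf w=(w_1,\ldots,w_m)$, we wish to minimize
\[ V_{\mathbf w}(z)\doteq\frac1m\sum_{i=1}^m v(z,w_i). \]
A {\em semidefinite relaxation of size $r$} embeds $Z$ in an affine slice $\K$ of the cone of $r\times r$ positive semidefinite (PSD) matrices and extends each $V_{\mathbf w}$ to an affine function on $\K$. The infimum of that function is denoted by $\val(\mathbf w)$. The set $\K$ is arbitrary but does not depend on the sample. This is the standard model of extended formulations \cite{FMPTW15,LRS15}.

Let $D$ be a reference distribution over $\W$, and for each $z$ let $D_z$ be a ``planted'' distribution under which $z$ has small cost. Write $L_z$ for the density of $D_z$ with respect to $D$, and
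\[ \chi(z,z')\doteq \E_D[(L_z-1)(L_{z'}-1)]. \]
Suppose that $|Z|=N$, that $|\chi(z,z')|\le\gamma$ for $z\neq z'$, and that $\chi(z,z)\le\beta$, where $\beta\ge1$. We call such a family {\em $(N,\gamma,\beta)$-uncorrelated}. An SQ algorithm that distinguishes its members from $D$ needs either $\Omega(N\gamma/\beta)$ queries or estimation complexity $\Omega(1/\gamma)$ \cite{FGRVX17}. Our main result draws the analogous conclusion for relaxations from the same hypothesis.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds. Let $v:Z\times\W\to[-1,1]$, and let $(D_z)_{z\in Z}$ be $(N,\gamma,\beta)$-uncorrelated with $\E_{D_z}[v(z,\cdot)]\le\alpha$ for all $z$. Let $\eps\in(0,1)$ and $C/\eps^2\le m\le \eps^2/(C\gamma)$. If a semidefinite relaxation of size $r$ has $\val(\mathbf w)>\alpha+\eps$ with probability at least $1/100$ over $\mathbf w\sim D^m$, then
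\[ \log^3(2r/\eps)\ \ge\ \frac{\eps^2\log N}{C\log(m\beta)} . \]
\end{theorem}

In other words, on a sample from $D$ a small relaxation reports a value almost as low as if a solution had been planted. The result can also be read as a reduction.

\begin{corollary}\label{cor:reduction}
Let $|v|\le1$, and suppose that $L_z\le\Lambda$ and $\E_{D_z}[v(z,\cdot)]\le\alpha$ for all $z$. Let $\eps\in(0,1)$ and $m\ge C/\eps^2$. If a semidefinite relaxation of size $r$ has $\val(\mathbf w)>\alpha+\eps$ with probability at least $1/100$ over $\mathbf w\sim D^m$, then a deterministic non-adaptive algorithm distinguishes $D$ from every $D_z$ using $\exp(O(\eps^{-2}\log^3(2r/\eps)\log(m\Lambda)))$ queries to $\STAT(\Omega(\eps^2/(m\Lambda)))$.
\end{corollary}

Both the sample size $1/\gamma$ and the tolerance $1/m$ are optimal up to polylogarithmic factors. For $k$-SAT one can take $N=\exp(\mathrm{polylog}\,n)$ and $\gamma=\tilde O(n^{-k/2})$. An SDP of polynomial size succeeds with $m=\tilde O(n^{k/2})$ \cite{AOW15}, while an algorithm with quasi-polynomially many queries needs tolerance $\tilde O(n^{-k/2})$ \cite{FPV18}. Some dependence on $\Lambda$ is also necessary, by the SQ lower bound for mean estimation in the spectral norm \cite{LNRW19}.

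\subsection{Positivity of Low-Degree Truncations}

To show that a relaxation overfits we need a feasible point of low cost. We use the {\em pseudo-calibration} recipe of Barak et al.~\cite{BHKKMP19}. If $X_z\in\K$ represents $z$, form the PSD matrix $Y(\mathbf w)=\E_z[X_z\prod_iL_z(w_i)]$ and keep only its part $Y^{\le\ell}$ of degree at most $\ell$ in the sample points. The normalization and the cost of this matrix are given by second moment computations. The difficulty has always been to show that it is still PSD. We prove that this is nearly automatic once we apply the noise operator $T_{1-\eps}$, which resamples each coordinate with probability $\eps$. Below $M_-\succeq 0$ denotes the negative part of a symmetric matrix $M$.

\begin{theorem}\label{thm:positive}
Let $\eps\in(0,1)$, let $\kappa\ge\log_2(1/\eps)$ be an integer and let $\ell\ge900\kappa^3/\eps^2$. Every square-integrable function $Y$ on a product probability space whose values are $r\times r$ PSD matrices satisfies
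\[ \E\big[\tr\,(T_{1-\eps}Y^{\le\ell})_-\big]\ \le\ 5r^2\,4^{-\kappa}\,\|Y^{\le\ell}\|_2 . \]
\end{theorem}

The bound does not depend on the number of coordinates or on their distributions. In particular, it is not limited to i.i.d.~samples.

The idea of the proof is as follows. By duality it suffices to approximate $T_{1-\eps}A$, for any function $A$ with $0\preceq A\preceq I$, by a low-degree function that is PSD everywhere. Apply a little noise to $A$ and call the result $P$. It is close to a low-degree function, so $P^2$ is close to a low-degree square. The remainder $P-P^2$ lies between $0$ and $I/4$. We multiply it by $4$, apply a little fresh noise and repeat. The remainder shrinks geometrically, and the fresh noise prevents the degree from growing.

\subsection{Exponential Lower Bounds}

Because of the cube root, Theorem \ref{thm:positive} gives only subexponential bounds. For worst-case instances a second factorization argument gives the optimal order of the exponent.

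\begin{theorem}\label{thm:exp}
For every $k\ge3$ and $\eps\in(0,2^{-k})$ there is $c>0$ such that the following holds for all large $n$. For every semidefinite relaxation of $k$-SAT on $n$ variables of size at most $2^{cn}$, there is a formula in which every assignment violates at least a $2^{-k}-\eps$ fraction of the clauses, yet the relaxed minimum of this fraction is at most $\eps$. Also, every semidefinite extended formulation of the cut polytope on $n$ vertices has size $2^{\Omega(n)}$.
\end{theorem}

\subsection{Applications}

Section \ref{sec:apps} applies our results to three well-studied problems: refuting random constraint satisfaction problems (CSPs), non-Gaussian component analysis, and bounding the norm of a random tensor. In each case we only need the correlation bound that is used to prove the SQ lower bound. Table \ref{tab} compares some of the consequences with the best earlier bounds that we know of.

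\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|p{4.3cm}|c|c|c|}
\hline
Task & LP, earlier & SDP, earlier & SDP, this work\\ \hline
Certify that a constant fraction of $m\ge n$ random 3-clauses must be violated & $2^{(n/m^{2/3})^{1-o(1)}}$ \cite{BR20} & hierarchies only & $2^{\Omega(n/m^{2/3})}$\\ \hline
Beat $7/8$ for Max-3-SAT & $2^{n^{\Omega(1)}}$ \cite{KMR17} & $n^{\Omega(\log n/\log\log n)}$ \cite{LRS15} & $2^{\Omega(n)}$\\ \hline
Describe the cut polytope & $2^{\Omega(n)}$ \cite{FMPTW15} & $2^{\Omega(n^{2/13})}$ \cite{LRS15} & $2^{\Omega(n)}$\\ \hline
\end{tabular}
\caption{Lower bounds on the size of arbitrary LP and SDP relaxations.}\label{tab}
\end{table}

\subsection{Related work}

The first superpolynomial lower bounds on general SDP relaxations of explicit problems are due to Lee, Raghavendra and Steurer \cite{LRS15}, following \cite{FMPTW15,CLRS16} for LPs. They introduced the approach of approximating a PSD-valued function by low-degree squares, which we follow. The degree of their approximation is polynomial in the inverse error, whereas ours is polylogarithmic. Kothari, Meka and Raghavendra \cite{KMR17} obtained exponentially small error in the LP case. Section \ref{sec:lift} uses the same device as these works, namely placing a hard instance on a random subset of the variables. Closest to Theorem \ref{thm:main} is the work of Brown-Cohen and Raghavendra \cite{BR20}, who used pseudo-calibration against LP extended formulations for random CSPs. For $k$-SAT with $k\ge4$ their exponent for LPs is larger than ours for SDPs.

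For the sum-of-squares (SoS) hierarchy, lower bounds are known for random CSPs \cite{Gri01,Sch08,KMOW17}, random tensors \cite{HKPRSS17,PR20} and non-Gaussian component analysis \cite{DKPP24}. Several of them allow constraints that depend on the instance, which our model does not. Hopkins et al.~\cite{HKPRSS17} showed that for robust problems SoS is no stronger than spectral algorithms built from low-degree matrix polynomials, and conjectured that low-degree scalar polynomials already suffice. Theorem \ref{thm:positive} establishes, in the presence of noise, the positivity that this conjecture anticipates. Brennan et al.~\cite{BBHLS21} related pairwise correlations to low-degree likelihood ratios, and our second moment computations are of the same kind as theirs.

Several tools that we use are classical. The iteration $P\mapsto P-P^2$ is the one by which Riesz writes a positive operator as a sum of squares \cite{RN55}. The new step is to rescale it and interleave it with noise. Lemma \ref{lem:sector} is a special case of a theorem of Liskevich and Perelmuter \cite{LP95}, and complex noise operators are used for related degree estimates in \cite{MN14,EI20}. Factoring a positive function one variable at a time, as we do in Section \ref{sec:lift}, is in the spirit of Dritschel's multivariate Fej\'er--Riesz theorem \cite{Dri04}.

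\section{Preliminaries}

We write $[m]\doteq\{1,\ldots,m\}$, and $\log$ is the natural logarithm. The cone of real symmetric PSD matrices of order $r$ is $\PSD^r$. For matrices, $\la A,B\ra\doteq\tr(A^TB)$ and $\|\cdot\|_F$ is the corresponding norm. For a matrix-valued function on a probability space, $\|A\|_2^2\doteq\E\|A\|_F^2$.

\paragraph{Product spaces:}
Let $\Omega$ be a product of $m$ probability spaces and let $\E_i$ denote averaging over coordinate $i$. Every square-integrable $f$ has the orthogonal decomposition $f=\sum_{S\subseteq[m]}f^{=S}$, where $f^{=S}\doteq\prod_{i\in S}(I-\E_i)\prod_{i\notin S}\E_i f$ depends only on the coordinates in $S$ (see \cite[Ch.~8]{OD14}). Let $f^{\le\ell}\doteq\sum_{|S|\le\ell}f^{=S}$. We say that $f$ has {\em degree} at most $\ell$ if $f=f^{\le\ell}$ or, equivalently, if $f$ is a sum of functions of at most $\ell$ coordinates each. The degree of a product of bounded functions is therefore at most the sum of their degrees. For $\zeta\in\mathbb C$ let
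\[ T_\zeta f\doteq\prod_{i=1}^m\big(\zeta I+(1-\zeta)\E_i\big)f=\sum_S\zeta^{|S|}f^{=S}. \]
We have $T_\zeta T_{\zeta'}=T_{\zeta\zeta'}$, and $T_\zeta$ does not increase the degree. For $\zeta\in[0,1]$ it is a self-adjoint averaging operator. These operations are applied to matrices entrywise. In particular, for $\zeta\in[0,1]$ the operator $T_\zeta$ preserves the conditions $A\succeq0$ and $A\preceq I$ and does not increase $\|A\|_2$.

\paragraph{Statistical queries:}
The oracle $\STAT(\tau)$ answers a query $\phi:\W\to[-1,1]$ with a number within $\tau$ of the expectation of $\phi$ under the input distribution. Its estimation complexity is $1/\tau^2$.

\paragraph{Relaxations:}
We use the following definition.

\begin{definition}\label{def:relax}
A semidefinite relaxation of size $r$ consists of the intersection $\K$ of $\PSD^r$ with an affine subspace, points $X_z\in\K$ for $z\in Z$, and for every sample $\mathbf w$ an affine function $F_{\mathbf w}$ with $F_{\mathbf w}(X_z)=V_{\mathbf w}(z)$ for all $z$. Its value is $\val(\mathbf w)\doteq\inf_{X\in\K}F_{\mathbf w}(X)$.
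\end{definition}

An LP with $r$ inequalities is a special case. The degree-$2d$ SoS relaxation over $\on^n$ has size at most $(n+1)^d$. We will need a simple rescaling lemma in the style of \cite{BDP15}.

\begin{lemma}\label{lem:scale}
Let $(X_z)$ be a finite family in $\PSD^r$. There are a matrix $R$ of full column rank and PSD matrices $B_z$ of order $r'\le r$ such that $X_z=RB_zR^T$, $\tr B_z\le r$, and $I$ is a convex combination of the $B_z$.
\end{lemma}
\begin{proof}
Restrict all matrices to the range of $\sum_zX_z$ and let $r'$ be its dimension. Choose a matrix of maximum determinant in the convex hull of the $X_z$. It is positive definite, so a congruence takes it to $I$. Let $B_z$ be the image of $X_z$. The derivative of $\log\det((1-t)I+tB_z)$ at $t=0$ is $\tr B_z-r'$, and it is nonpositive by maximality.
\end{proof}

\section{Low-Degree Approximation of Positive Semidefinite Functions}

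In this section we prove Theorem \ref{thm:positive}. We will square our low-degree approximations and measure the resulting error in $L^2$. We therefore start with approximation of scalar functions in $L^4$.

\subsection{Approximation in $L^4$}

\begin{lemma}\label{lem:sector}
If $\tau\in\mathbb C$ and $|\im\tau|\le\sqrt3\re\tau$, then $\|T_{e^{-\tau}}f\|_4\le\|f\|_4$ for every complex-valued $f\in L^4(\Omega)$.
\end{lemma}
\begin{proof}
The operator is a composition of operators that each act on one coordinate, so by Fubini's theorem we may assume that $m=1$. If $\E f=0$, the claim follows from $|e^{-\tau}|\le1$. Otherwise we may rescale so that $f=1+g$ with $\E g=0$. Let $q(x)\doteq|1+x|^4-1-4\re x$. Then $\|f\|_4^4=1+\E q(g)$ and $\|T_{e^{-\tau}}f\|_4^4=1+\E q(e^{-\tau}g)$.

Write $x=\varrho e^{i\varphi}$ and $y=\varrho+2\cos\varphi$. Then $q=\varrho^2(y^2+2)$, and
\[ \varrho\,\partial_\varrho q=4\varrho^2(y^2+1-y\cos\varphi),\qquad \partial_\varphi q=-4\varrho^2y\sin\varphi . \]
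Since $y\cos\varphi+\sqrt3\,|y\sin\varphi|\le2|y|\le y^2+1$, we have $\varrho\,\partial_\varrho q\ge\sqrt3\,|\partial_\varphi q|$. Hence $q(e^{-t\tau}x)$ is nonincreasing in $t$, and $q(e^{-\tau}g)\le q(g)$ pointwise.
\end{proof}

Define $\psi(s)\doteq s\exp(-7\sqrt{1-s})$ on the open unit disc, using the principal square root.

\begin{lemma}\label{lem:L4}
Let $s\in(0,1)$ and let $j\ge0$ be an integer. For every $f:\Omega\to[-1,1]$ there is a bounded real function $g$ of degree at most $j$ with $\|T_{\psi(s)}f-g\|_4\le s^{j+1}/(1-s)$.
\end{lemma}
\begin{proof}
We first check that $T_{\psi(\sigma)}$ is a contraction of $L^4$ for every complex $\sigma$ with $|\sigma|<1$. This is clear for $\sigma=0$. Otherwise $\psi(\sigma)=e^{-\tau}$, where $\tau=7u-\log|\sigma|-i\arg\sigma$ and $u=\sqrt{1-\sigma}$. Since $\re(1-\sigma)>0$, we have $|\im u|\le\re u$. Also
\[ |\arg\sigma|\le\pi\min\{1,|1-\sigma|\}\le\pi|u|\le\pi\sqrt2\re u. \]
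Thus $|\im\tau|\le(7+\pi\sqrt2)\re u\le7\sqrt3\re u\le\sqrt3\re\tau$, and Lemma \ref{lem:sector} applies.

The map $\sigma\mapsto T_{\psi(\sigma)}f=\sum_S\psi(\sigma)^{|S|}f^{=S}$ is therefore an analytic function from the disc to the unit ball of $L^4$. By Cauchy's estimate its Taylor coefficients $a_0,a_1,\ldots$ satisfy $\|a_d\|_4\le1$. Since $\psi(0)=0$ and $\psi$ has real Taylor coefficients, $a_d$ is a real linear combination of the bounded functions $f^{=S}$ with $|S|\le d$. Take $g=\sum_{d\le j}a_ds^d$.
\end{proof}

\subsection{Extracting Squares}

\begin{theorem}\label{thm:approx}
Let $\eps,\kappa,\ell$ be as in Theorem \ref{thm:positive}. For every measurable $A:\Omega\to\PSD^r$ with $A\preceq I$ there is a bounded $Q:\Omega\to\PSD^r$ of degree at most $\ell$ such that $\|T_{1-\eps}A-Q\|_2\le5r^24^{-\kappa}$.
\end{theorem}
\begin{proof}
Let $s\doteq1-(\eps/(8\kappa))^2$, $\xi\doteq\psi(s)$ and $j\doteq\lceil448\kappa^3/\eps^2\rceil$, so that $2j\le\ell$. Since $s\ge e^{-\eps/(8\kappa)}$, we have $\xi^\kappa\ge e^{-\eps}\ge1-\eps$. Using $1/\eps\le2^\kappa$, we also have
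\[ \eta\doteq\frac{s^{j+1}}{1-s}\le e^{-7\kappa}\cdot\frac{64\kappa^2}{\eps^2}\le 64\kappa^2\,4^\kappa e^{-7\kappa}\le4^{-\kappa}. \]
Write $T=T_\xi$. Starting from $A_0\doteq A$, define
\[ P_t\doteq TA_t,\qquad A_{t+1}\doteq4(P_t-P_t^2). \]
The map $x\mapsto4x(1-x)$ sends $[0,1]$ to itself. So by induction $0\preceq A_t\preceq I$ and $0\preceq P_t\preceq I$ for all $t$. Iterating the identity $TA_t=P_t^2+A_{t+1}/4$ gives
\begin{equation}\label{eq:peel}
T^\kappa A=\sum_{t=0}^{\kappa-1}4^{-t}\,T^{\kappa-1-t}(P_t^2)+4^{-\kappa}A_\kappa .
\end{equation}

The entries of $A_t$ lie in $[-1,1]$. Applying Lemma \ref{lem:L4} to those on and above the diagonal, we get a bounded symmetric $G_t$ of degree at most $j$ such that every entry of $E_t\doteq G_t-P_t$ has $L^4$ norm at most $\eta$. Then $\|E_t\|_2\le r\eta$. Moreover, $\|E_t^2\|_F\le\sum_{a,b}(E_t)_{ab}^2$ pointwise, so $\|E_t^2\|_2\le r^2\eta^2$. As $P_t$ has operator norm at most $1$,
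\[ \|G_t^2-P_t^2\|_2=\|P_tE_t+E_tP_t+E_t^2\|_2\le2r\eta+r^2\eta^2\le3r^2\eta . \]
The function $Q_0\doteq\sum_{t<\kappa}4^{-t}T^{\kappa-1-t}(G_t^2)$ is bounded, is PSD everywhere and has degree at most $2j$. By \eqref{eq:peel},
\[ \|T^\kappa A-Q_0\|_2\le\tfrac43\cdot3r^2\eta+4^{-\kappa}\sqrt r\le5r^24^{-\kappa}. \]
Finally, let $\zeta=(1-\eps)/\xi^\kappa\in(0,1]$ and take $Q=T_\zeta Q_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:positive}]
Let $M=T_{1-\eps}Y^{\le\ell}$. At each point of $\Omega$, let $A$ be the orthogonal projection onto the span of the eigenvectors of $M$ with negative eigenvalues. Take $Q$ from Theorem \ref{thm:approx}. It has degree at most $\ell$, and both $Q$ and $Y$ are PSD, so $\E\la Q,Y^{\le\ell}\ra=\E\la Q,Y\ra\ge0$. Therefore
\[ \E\tr M_-=-\E\la A,M\ra=-\E\la T_{1-\eps}A,Y^{\le\ell}\ra\le\E\la Q-T_{1-\eps}A,Y^{\le\ell}\ra . \]
The Cauchy--Schwarz inequality completes the proof.
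\end{proof}

\section{From Correlations to the Size of Relaxations}

We prove a more general form of Theorem \ref{thm:main} that allows unbounded costs and requires only bounds on the moments of $\chi$.

\subsection{The General Bound}

Assume that for all $z\in Z$,
\begin{equation}\label{eq:cost}
\E_D|v(z,\cdot)|\le1,\qquad \E_{D_z}|v(z,\cdot)|\le1,\qquad \E_{D_z}[v(z,\cdot)]\le\alpha,
\end{equation}
and that the function $U_z\doteq(1+|v(z,\cdot)|)(1+L_z)$ is in $L^2(D)$. Fix a distribution $\pi$ over $Z$, from which $z$ and $z'$ are drawn independently. Define
\[ H(z,z')\doteq\sum_{j=1}^{\ell}\binom mj|\chi(z,z')|^j,\qquad
\Delta\doteq\E_{z,z'}\Big[\E_D[U_zU_{z'}]\cdot\Big(\frac1m+H(z,z')\Big)\Big]. \]
Since $U_z\ge1$, we have $\E_{z,z'}H\le\Delta$.

\begin{theorem}\label{thm:general}
There is an absolute constant $C_1$ such that the following holds. Let $\eps,\delta\in(0,1)$ and let $\ell\ge C_1\eps^{-2}\log^3(2r/(\eps\delta))$ be an integer. Then every semidefinite relaxation of size $r$ has $\val(\mathbf w)\le\alpha+\eps$ with probability at least $1-\delta-576\Delta/\eps^2$ over $\mathbf w\sim D^m$.
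\end{theorem}
\begin{proof}
We may assume that $\Delta\le1$. Let $a\doteq\eps/12$, $\rho\doteq1-a$ and $h_z\doteq L_z-1$. For $J\subseteq[m]$ define the following functions of $\mathbf w$:
\[ e^J_j(z)\doteq\sum_{S\subseteq J,\,|S|=j}\ \prod_{i\in S}\rho h_z(w_i),\qquad p_z\doteq\sum_{j=0}^\ell e_j^{[m]}(z). \]
Since $\E_Dh_z=0$,
\begin{equation}\label{eq:orth}
\E_{\mathbf w}\big[e^J_j(z)\,e^J_{j'}(z')\big]=\mathbf 1_{\{j=j'\}}\binom{|J|}{j}\big(\rho^2\chi(z,z')\big)^j .
\end{equation}
Our feasible point will be close to $\E_z[p_zX_z]$.

\medskip\noindent{\bf Positivity.}
Take $R$ and $B_z$ from Lemma \ref{lem:scale}, and write $I=\sum_z\omega_zB_z$ as a convex combination. Let $Y\doteq\E_z[B_z\prod_iL_z(w_i)]\succeq0$ and $M\doteq T_\rho Y^{\le\ell}=\E_z[p_zB_z]$. Since $0\le\la B_z,B_{z'}\ra\le r^2$,
\[ \|Y^{\le\ell}\|_2^2=\E_{z,z'}\Big[\la B_z,B_{z'}\ra\sum_{j=0}^\ell\binom mj\chi(z,z')^j\Big]\le r^2(1+\Delta)\le2r^2 . \]
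Let $\kappa=\lceil2\log_2(6r/(a\delta))\rceil$. If $C_1$ is large enough then $\ell\ge900\kappa^3/a^2$, and Theorem \ref{thm:positive} gives $\E\tr M_-\le8r^34^{-\kappa}\le a\delta^2/4$. Put $\theta\doteq a\delta/2$. By Markov's inequality, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:psd}
M+\theta I\succeq0 .
\end{equation}

\noindent{\bf Normalization and cost.}
Let $\mu_z\doteq\rho\E_{D_z}[v(z,\cdot)]+a\E_D[v(z,\cdot)]$ and $\bar\mu\doteq\E_z\mu_z$. By \eqref{eq:cost}, $|\mu_z|\le1$ and $\bar\mu\le\alpha+2a$. Consider the error terms
\[ \Psi_1\doteq\E_z[p_z-1],\quad \Psi_2\doteq\E_z[(p_z-1)\mu_z],\quad \Psi_3\doteq\E_z[p_z(V_{\mathbf w}(z)-\mu_z)],\quad \Psi_4\doteq\theta\sum_z\omega_zV_{\mathbf w}(z). \]
By \eqref{eq:orth}, $\E\Psi_1^2\le\Delta$ and $\E\Psi_2^2\le\Delta$. By \eqref{eq:cost}, $\E|\Psi_4|\le\theta$.

To bound $\Psi_3$, let $f_z\doteq v(z,\cdot)-\mu_z$ and $g_z\doteq f_z\cdot(1+\rho h_z)$. Then $\E_Dg_z=0$ and $|f_z|,|g_z|\le U_z$. Fix $i$ and let $J=[m]\setminus\{i\}$. Separating the sets that contain $i$ gives $p_z=(1+\rho h_z(w_i))\sum_{j<\ell}e_j^J(z)+e_\ell^J(z)$. Hence
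\[ \E_z[p_zf_z(w_i)]=\E_z[g_z(w_i)]+\Phi_i,\qquad \Phi_i\doteq\E_z\Big[g_z(w_i)\sum_{j=1}^{\ell-1}e_j^J(z)+f_z(w_i)\,e_\ell^J(z)\Big]. \]
The point $w_i$ is independent of the $e_j^J$, so \eqref{eq:orth} gives $\E\Phi_i^2\le\E_{z,z'}[\E_D[U_zU_{z'}]\,H(z,z')]$. By convexity, the same bound holds for the average of the $\Phi_i$. The variables $\E_z[g_z(w_i)]$ are independent and have mean zero, so their average has second moment at most $\E_{z,z'}\E_D[U_zU_{z'}]/m$. As $\Psi_3$ is the sum of these two averages, $\E\Psi_3^2\le2\Delta$.

\medskip\noindent{\bf The feasible point.}
By the bounds above and Markov's inequality, with probability at least $1-\delta-4\Delta/a^2$ we have both \eqref{eq:psd} and $|\Psi_1|,\ldots,|\Psi_4|\le a$. On this event let
\[ X\doteq\sum_z\frac{\pi(z)p_z+\theta\omega_z}{1+\Psi_1+\theta}\,X_z=\frac{R(M+\theta I)R^T}{1+\Psi_1+\theta}. \]
The coefficients sum to one and $X\succeq0$, so $X\in\K$. Since $F_{\mathbf w}$ is affine,
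\[ F_{\mathbf w}(X)=\frac{\bar\mu+\Psi_2+\Psi_3+\Psi_4}{1+\Psi_1+\theta}\le\bar\mu+\frac{5a}{1-2a}\le\alpha+8a\le\alpha+\eps .\qedhere \]
\end{proof}

\subsection{Pairwise Correlations}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\pi$ be uniform, let $\delta=1/200$, and let $\ell$ be the least integer allowed in Theorem \ref{thm:general}. Suppose that the conclusion fails. If $C$ is large enough, this implies $N\ge(m\beta)^{\ell+1}$.

Since $|v|\le1$, we have $\E_D[U_zU_{z'}]\le4(4+\chi(z,z'))$. For $z\ne z'$ this is at most $20$, and $H(z,z')\le(1+\gamma)^m-1\le2m\gamma$. The pairs with $z=z'$ contribute at most $20\beta\cdot2(m\beta)^\ell/N\le40/m$ to $\Delta$. Thus $\Delta\le60/m+40m\gamma\le100\eps^2/C$. For large $C$, Theorem \ref{thm:general} shows that $\val(\mathbf w)>\alpha+\eps$ has probability less than $1/100$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:reduction}]
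Let $\gamma=\eps^2/(Cm)$. Every $z$ has $\chi(z,z)>\gamma$. Otherwise the distribution $\pi$ concentrated on $z$ would have $\Delta\le20/m+40m\gamma$ for every $\ell$, which contradicts Theorem \ref{thm:general} as above.

Let $Z'\subseteq Z$ be a maximal set whose distinct elements satisfy $|\chi(z,z')|\le\gamma$. Then for every $z\in Z$ there is $z'\in Z'$ with $|\chi(z,z')|>\gamma$. A relaxation for $Z$ is also one for $Z'$, so Theorem \ref{thm:main} with $\beta=\Lambda$ bounds $|Z'|$ by the claimed number of queries. For each $z'\in Z'$, ask the query $(L_{z'}-1)/\Lambda$ with tolerance $\gamma/(2\Lambda)$. Its expectation is $0$ under $D$ and $\chi(z,z')/\Lambda$ under $D_z$. So the input is $D$ exactly when all answers have absolute value at most $\gamma/(2\Lambda)$.
\end{proof}

\section{Exponential Lower Bounds}\label{sec:lift}

We now prove Theorem \ref{thm:exp} by transferring lower bounds for SoS to arbitrary relaxations. This section does not depend on the previous two.

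For $y\in\on^n$ write $y_S\doteq\prod_{a\in S}y_a$. A {\em pseudo-expectation of degree $2\ell$} is a linear functional $\pE$ on real functions over $\on^n$ such that $\pE1=1$, $\pE q^2\ge0$ whenever $q$ has degree at most $\ell$, and (by convention) $\pE y_S=0$ for $|S|>2\ell$. Expanding $\pE(y_S\pm y_T)^2\ge0$ shows that $|\pE y_S|\le1$ for all $S$.

For $x=(x^1,\ldots,x^n)\in(\on^b)^n$ and $i\in[b]^n$, let $x_i\doteq(x^1_{i_1},\ldots,x^n_{i_n})\in\on^n$.

\begin{theorem}\label{thm:lift}
Let $g:\on^n\to[0,1]$ satisfy $\pE g\le-\eps$ for some $\eps>0$ and some pseudo-expectation of degree $2\ell$, where $1\le\ell\le n$. Let $b=\lceil24n/\ell\rceil^3$. If $g(x_i)=\la A(i),B(x)\ra$ for all $i$ and $x$, with $A(i),B(x)\in\PSD^r$, then $r\ge\eps2^\ell$.
\end{theorem}

Note that $b$ is a constant when $\ell=\Omega(n)$. The proof removes the blocks $x^1,\ldots,x^n$ one at a time and doubles the order of the matrices at each step. Let $\lambda\doteq\lceil24n/\ell\rceil$, so that $b=\lambda^3$. For $y\in\on$ let $u(y)\doteq(1,\,y/\sqrt\lambda)^T$.

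\subsection{Removing One Block}

\begin{lemma}\label{lem:block}
For every $d$ and every $B:\on^b\to\PSD^d$ there are $B'_1,\ldots,B'_b\in\PSD^{2d}$ such that, for uniform $x\in\on^b$,
\[ (u(y)\otimes I)^TB'_j\,(u(y)\otimes I)=\E[B(x)\mid x_j=y]\qquad\text{for all } j\in[b],\ y\in\on, \]
and $\frac1b\sum_j\|B'_j\|_F^2\le(1+\frac1{4\lambda})\E\|B(x)\|_F^2$.
\end{lemma}
\begin{proof}
Let $\bar B=\E B(x)$ and $\hat B_j=\E[x_jB(x)]$, so that $\E[B(x)\mid x_j=y]=\bar B+y\hat B_j\succeq0$. Fix $j$ and define symmetric matrices $F_0,F_1$ by $F_0\pm F_1=(\bar B\pm\hat B_j)^{1/2}$. Then
\[ F_0^2+F_1^2=\bar B,\qquad F_0F_1+F_1F_0=\hat B_j . \]
Let $G$ be the $d\times2d$ matrix $[\,F_0\ \ \sqrt\lambda F_1\,]$ and let $B'_j\doteq G^TG$. The required identity holds because $G(u(y)\otimes I)=F_0+yF_1$.

We claim that $\|F_1^2\|_F\le\|\hat B_j\|_F/2$ (this is a case of an inequality in \cite{And88}). Let $e$ be a unit eigenvector of $F_1$ with eigenvalue $\mu$. From $F_0\pm F_1\succeq0$ we get $e^TF_0e\ge|\mu|$, and so $|e^T\hat B_je|=2|\mu|\,e^TF_0e\ge2\mu^2$. Squaring and summing over an orthonormal eigenbasis proves the claim. Therefore
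\[ \|B'_j\|_F=\|GG^T\|_F=\|\bar B+(\lambda-1)F_1^2\|_F\le\|\bar B\|_F+\tfrac\lambda2\|\hat B_j\|_F . \]
By the Cauchy--Schwarz inequality, $\|B'_j\|_F^2\le(1+\frac{\lambda^2}{4b})(\|\bar B\|_F^2+b\|\hat B_j\|_F^2)$. Now average over $j$ and use Bessel's inequality $\|\bar B\|_F^2+\sum_j\|\hat B_j\|_F^2\le\E\|B(x)\|_F^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lift}]
By Lemma \ref{lem:scale}, after replacing $A(i)$ with $R^TA(i)R$, we may assume that $\tr B(x)\le r$ and that $I$ is a convex combination of the $B(x)$. Then $\|B(x)\|_F\le r$ and $\|A(i)\|_F\le\la A(i),I\ra\le1$.

Apply Lemma \ref{lem:block} to the block $x^1$, separately for each value of $x^2,\ldots,x^n$. This gives a PSD-valued function of $(i_1,x^2,\ldots,x^n)$. Apply the lemma to that function in the block $x^2$, separately for each value of $(i_1,x^3,\ldots,x^n)$, and continue in this way. The identity in the lemma is linear in $B'_j$, so it is preserved when later blocks are averaged. After $n$ steps we have PSD matrices $\Gamma(i)$, with blocks $\Gamma(i)_{S,T}$ indexed by $S,T\subseteq[n]$, such that
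\[ \E[B(x)\mid x_i=y]=\sum_{S,T}\lambda^{-(|S|+|T|)/2}\,y_Sy_T\,\Gamma(i)_{S,T},\qquad \frac1{b^n}\sum_i\|\Gamma(i)\|_F^2\le e^{n/(4\lambda)}r^2 . \]
Fix $i$ with $\|\Gamma(i)\|_F^2\le e^{n/(4\lambda)}r^2$ and let $G_{S,T}\doteq\la A(i),\Gamma(i)_{S,T}\ra$. The matrix $G$ is PSD, and $\|G\|_F\le\|\Gamma(i)\|_F$. Taking the inner product of the last identity with $A(i)$ gives
\[ g(y)=\sum_{S,T}\lambda^{-(|S|+|T|)/2}\,G_{S,T}\,y_Sy_T . \]
The terms with $|S|,|T|\le\ell$ form a sum of squares of functions of degree at most $\ell$, on which $\pE$ is nonnegative. All other terms have $|S|+|T|>\ell$. By $|\pE y_Sy_T|\le1$ and the Cauchy--Schwarz inequality,
\[ \eps^2\le\|G\|_F^2\sum_{|S|+|T|>\ell}\lambda^{-|S|-|T|}\le\|G\|_F^2\,8^{-\ell}\Big(1+\frac8\lambda\Big)^{2n}\le r^2\,8^{-\ell}e^{65n/(4\lambda)}\le r^24^{-\ell}. \]
The last step uses $n/\lambda\le\ell/24$ and $65/96<\log2$.
\end{proof}

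\subsection{Max-$k$-SAT and the Cut Polytope}

We use the standard factorization that a relaxation provides \cite{FMPTW15,GPT13}. Given $\K$ and $(X_z)$ as in Definition \ref{def:relax}, there are matrices $B(z)\in\PSD^{r+1}$ such that every affine function $F$ that is nonnegative on $\K$ satisfies $F(X_z)=\la A,B(z)\ra$ for some $A\in\PSD^{r+1}$ and all $z$. Indeed, the affine hull of the matrices $B_z$ in Lemma \ref{lem:scale} contains $I$, so conic duality applies, and one can take $B(z)$ to be $B_z\oplus1$ padded with zeros.

\begin{proof}[Proof of Theorem \ref{thm:exp}]
Grigoriev \cite{Gri01} and Schoenebeck \cite{Sch08} proved the following. For $k\ge3$ and $\eps>0$ there is $c_0>0$ such that, for all large $n$, some $k$-SAT formula on $n$ variables has two properties. Its fraction of violated clauses satisfies $V(y)\ge2^{-k}-\eps$ for all $y$, and $\pE V=0$ for a pseudo-expectation of degree $2\ell$ with $\ell=\lceil c_0n\rceil$.

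We may assume that $\eps\le2^{-k-1}$. Then $g\doteq V-\eps$ takes values in $[0,1]$ and $\pE g=-\eps$. Take $b=O(1)$ from Theorem \ref{thm:lift}. For each $i\in[b]^n$, the function $x\mapsto V(x_i)$ is the fraction of violated clauses of a formula on $bn$ variables. Suppose that a relaxation of size $r$ has value greater than $\eps$ on all of these formulas. Then $g(x_i)$ has a PSD factorization of order $r+1$, and so $r+1\ge\eps2^{c_0n}$. Padding with unused variables extends the bound to every large number of variables.

The cut polytope is affinely equivalent to the convex hull of the matrices $xx^T$, where $x$ ranges over sign vectors. For odd $n$, the function $g(y)=((\sum_ay_a)^2-1)/n^2$ takes values in $[0,1]$. By \cite{Gri01k,Lau03} there is a pseudo-expectation of degree $n-1$ with $\pE(\sum_ay_a)^2=0$, so $\pE g=-1/n^2$. Each $g(x_i)$ is an affine function of $xx^T$ that is nonnegative on the cut polytope on $bn$ vertices, where again $b=O(1)$. An extended formulation of size $r$ therefore has $r+1\ge2^{(n-1)/2}/n^2$. Smaller cut polytopes are projections of larger ones, which gives the bound for every number of vertices.
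\end{proof}

\section{Applications}\label{sec:apps}

In the three applications below the correlations decay in the same way, so we first specialize Theorem \ref{thm:general} to this case. Throughout, $Z=\on^n$, $\pi$ is uniform and $u_z\doteq z/\sqrt n$.

\begin{lemma}\label{lem:moments}
Fix $t\ge3$, $C_0\ge1$ and $\eps\in(0,1)$. There is $c>0$ with the following property. Assume that \eqref{eq:cost} holds, that $\E_DU_z^2\le C_0$ for all $z$, and that
\[ \big(\E_{z,z'}|\chi(z,z')|^j\big)^{1/j}\le C_0(j/n)^{t/2}\qquad\text{for all integers } 1\le j\le n/C_0 . \]
If $m\ge n$ and
\begin{equation}\label{eq:size}
r\le c\cdot\exp\Big(c\,\big(n^{t/2}/m\big)^{2/(3t-6)}\Big),
\end{equation}
then every semidefinite relaxation of size $r$ has $\val(\mathbf w)\le\alpha+\eps$ with probability at least $0.99$.
\end{lemma}
\begin{proof}
Let $\ell_0=(n^{t/2}/m)^{2/(t-2)}\le n$ and $\ell=\lfloor c_1\ell_0\rfloor$, where $c_1\le(2eC_0)^{-2}$ is a small constant. For $1\le j\le\ell$,
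\[ \binom mj\E|\chi|^j\le\big(eC_0\,m\,j^{t/2-1}n^{-t/2}\big)^j\le(eC_0\sqrt{c_1})^j . \]
Hence $\Delta\le C_0(1/m+2eC_0\sqrt{c_1})$. Let $\delta=1/200$ and $c\le\eps\delta/2$. Then \eqref{eq:size} gives $1\le\log(2r/(\eps\delta))\le c\,\ell_0^{1/3}$, and in particular $m\ge\ell_0\ge c^{-3}$. Choosing first $c_1$ and then $c$ small enough, we get $576\Delta/\eps^2\le\delta$ and $\ell\ge C_1\eps^{-2}\log^3(2r/(\eps\delta))$. Now apply Theorem \ref{thm:general}.
\end{proof}

\subsection{Refuting Random CSPs}

Fix a predicate on $\on^k$. A constraint $w$ consists of distinct indices $i_1,\ldots,i_k\in[n]$ and signs $\sigma\in\on^k$, and it requires that $(\sigma_1z_{i_1},\ldots,\sigma_kz_{i_k})$ satisfy the predicate. Let $v(z,w)$ be the indicator that $z$ violates $w$, and let $D$ be uniform over constraints.

\begin{corollary}\label{cor:csp}
Let $3\le t\le k$ and suppose that the satisfying assignments of the predicate support a $(t-1)$-wise uniform distribution $\nu$. For every $\eps\in(0,1)$ there is $c>0$ such that, on $m\ge n$ random constraints, every semidefinite relaxation whose size satisfies \eqref{eq:size} has value at most $\eps$ with probability at least $0.99$.
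\end{corollary}
\begin{proof}
Use the planted distributions of \cite{FPV18}, given by $L_z(w)=2^k\nu(\sigma_1z_{i_1},\ldots,\sigma_kz_{i_k})$. Then $\alpha=0$ and $U_z\le2(1+2^k)$. Writing $\hat\nu(S)=\E_{y\sim\nu}y_S$, we have
\[ \chi(z,z')=\sum_{S\subseteq[k],\,|S|\ge t}\hat\nu(S)^2\,q_{|S|},\qquad q_s\doteq\binom ns^{-1}\sum_{J\subseteq[n],\,|J|=s}z_Jz'_J . \]
By hypercontractivity \cite[Ch.~9]{OD14}, $(\E|q_s|^j)^{1/j}\le j^{s/2}\binom ns^{-1/2}\le(js/n)^{s/2}$. Since $\sum_S\hat\nu(S)^2\le2^k$, it follows that $(\E|\chi|^j)^{1/j}\le2^k(jk/n)^{t/2}$ for $j\le n/k$. Apply Lemma \ref{lem:moments}.
\end{proof}

For $k$-SAT and $k$-XOR we can take $t=k$. Thus with $n^{k/2-\delta}$ random clauses, certifying that any fixed positive fraction of them must be violated requires size $2^{n^{\Omega(\delta/k)}}$. With $\tilde O(n^{k/2})$ clauses polynomial size suffices \cite{AOW15}.

\subsection{Non-Gaussian Component Analysis}

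Let $D=N(0,I_n)$. The task is to certify that the sample looks Gaussian in every direction, as measured by a test function $p$.

\begin{corollary}\label{cor:ngca}
Let $t\ge3$, and let $\nu$ be a distribution on $\R$ that has a bounded density with respect to $N(0,1)$ and agrees with it in the first $t-1$ moments. Let $p$ be a polynomial or a bounded measurable function, and let $\eps>0$. There is $c>0$ such that, for $m\ge n$ Gaussian samples, every semidefinite relaxation of $\min_z\frac1m\sum_ip(\la u_z,w_i\ra)$ whose size satisfies \eqref{eq:size} has value at most $\E_\nu p+\eps$ with probability at least $0.99$.
\end{corollary}
\begin{proof}
Let $\phi$ be the density of $\nu$, and let $\hat\phi_d$ be its coefficients in the orthonormal Hermite basis. As in \cite{DKS17}, take $L_z(w)=\phi(\la u_z,w\ra)$. Then
\[ |\chi(z,z')|=\Big|\sum_{d\ge t}\hat\phi_d^2\,\la u_z,u_{z'}\ra^d\Big|\le\|\phi\|_\infty^2\,|\la u_z,u_{z'}\ra|^t . \]
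By Khintchine's inequality, $(\E|\la u_z,u_{z'}\ra|^{tj})^{1/j}\le(tj/n)^{t/2}$. After dividing $p$ and $\eps$ by a constant, \eqref{eq:cost} holds with $\alpha=\E_\nu p$, and $\E_DU_z^2$ is a finite constant. Apply Lemma \ref{lem:moments}.
\end{proof}

A relaxation of the problem over the unit sphere is also a relaxation over the points $u_z$, so the corollary covers it as well. For example, let $p(x)=(x^2-1)^2$, and let $\nu$ be symmetric, of variance one and concentrated near $\pm1$, so that $t=4$. The true minimum is close to $2$ once $m/n$ is large. Yet for $m=n^{2-\delta}$, every relaxation of size $\exp(o(n^{\delta/3}))$ reports a value of at most $\eps$. For comparison, the lower bound of \cite{DKPP24} applies to SoS of degree $(\log n)^{1/2-o(1)}$.

\subsection{The Norm of a Random Tensor}

Let $G$ be a tensor of order $t\ge3$ on $\R^n$ with independent standard Gaussian entries. With high probability, the maximum of $\la G,u^{\otimes t}\ra$ over unit vectors is $\Theta(\sqrt n)$.

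\begin{corollary}
There is $c=c(t)>0$ such that every semidefinite relaxation of $\max_z\la G,u_z^{\otimes t}\ra$ of size $r\le c\exp(cn^{1/3})$ has value at least $c\,n^{t/4}/\log^{(3t-6)/4}(2r)$ with probability at least $0.99$.
\end{corollary}
\begin{proof}
Write $G=m^{-1/2}\sum_{i=1}^mw_i$, where the $w_i$ are independent standard Gaussian tensors. Let $D_z=N(u_z^{\otimes t},I)$ and $v(z,w)=-\la w,u_z^{\otimes t}\ra/2$. Then \eqref{eq:cost} holds with $\alpha=-1/2$, the quantity $\E_DU_z^2$ is an absolute constant, and
\[ |\chi(z,z')|=|\exp(\la u_z,u_{z'}\ra^t)-1|\le2|\la u_z,u_{z'}\ra|^t . \]
Apply Lemma \ref{lem:moments} with $\eps=1/4$ and the largest $m$ that satisfies \eqref{eq:size}. This $m$ is $\Omega(n^{t/2}/\log^{(3t-6)/2}(2r))$, and it is at least $n$ by the assumption on $r$. Since $\la G,u_z^{\otimes t}\ra=-2\sqrt m\,V_{\mathbf w}(z)$, the relaxed maximum is at least $\sqrt m/2$.
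\end{proof}

\section{Conclusions}

Pairwise correlations control both ways in which a convex relaxation of a statistical problem can fail. By \cite{FGV}, a relaxation that is easy for SQ algorithms cannot separate the planted distributions from the reference distribution even in expectation. By Theorem \ref{thm:main}, a small semidefinite relaxation may separate them in expectation, but not on a sample of size much less than $1/\gamma$. Our results leave several questions open.
\begin{enumerate}
\item Can the cube in Theorems \ref{thm:main} and \ref{thm:positive} be removed? With degree linear in $\kappa$, the bound for random $k$-SAT would match the tradeoff between size and number of clauses achieved by SoS \cite{RRS17}. Our bound of $2^{\Omega(n)}$ is proved only for worst-case formulas. Also, because of the cube we obtain nothing for problems of quasi-polynomial complexity such as planted clique.
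\item Does Theorem \ref{thm:main} extend to a natural class of relaxations whose feasible set depends on the sample?
\item Is there an analogue for convex bodies that are not projections of small spectrahedra, for example those described by hyperbolic polynomials of low degree?
\end{enumerate}

{\small
\begin{thebibliography}{99}
\bibitem{AOW15} S.~Allen, R.~O'Donnell, D.~Witmer. How to refute a random CSP. FOCS 2015.
\bibitem{And88} T.~Ando. Comparison of norms $|||f(A)-f(B)|||$ and $|||f(|A-B|)|||$. {\em Math.~Z.}, 1988.
\bibitem{BHKKMP19} B.~Barak, S.~Hopkins, J.~Kelner, P.~Kothari, A.~Moitra, A.~Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. {\em SIAM J.~Comput.}, 2019.
\bibitem{BBHLS21} M.~Brennan, G.~Bresler, S.~Hopkins, J.~Li, T.~Schramm. Statistical query algorithms and low-degree tests are almost equivalent. COLT 2021.
\bibitem{BDP15} J.~Bri\"et, D.~Dadush, S.~Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. {\em Math.~Program.}, 2015.
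\bibitem{BR20} J.~Brown-Cohen, P.~Raghavendra. Extended formulation lower bounds for refuting random CSPs. SODA 2020.
\bibitem{CLRS16} S.~O.~Chan, J.~Lee, P.~Raghavendra, D.~Steurer. Approximate constraint satisfaction requires large LP relaxations. {\em J.~ACM}, 2016.
\bibitem{DKS17} I.~Diakonikolas, D.~Kane, A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.
\bibitem{DKPP24} I.~Diakonikolas, S.~Karmalkar, S.~Pang, A.~Potechin. Sum-of-squares lower bounds for non-Gaussian component analysis. FOCS 2024.
\bibitem{Dri04} M.~Dritschel. On factorization of trigonometric polynomials. {\em Integral Equations Operator Theory}, 2004.
\bibitem{EI20} A.~Eskenazis, P.~Ivanisvili. Polynomial inequalities on the Hamming cube. {\em Probab.~Theory Related Fields}, 2020.
\bibitem{FGRVX17} V.~Feldman, E.~Grigorescu, L.~Reyzin, S.~Vempala, Y.~Xiao. Statistical algorithms and a lower bound for detecting planted cliques. {\em J.~ACM}, 2017.
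\bibitem{FGV} V.~Feldman, C.~Guzm\'an, S.~Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. {\em Math.~Oper.~Res.}, 2021. arXiv:1512.09170.
\bibitem{FPV18} V.~Feldman, W.~Perkins, S.~Vempala. On the complexity of random satisfiability problems with planted solutions. {\em SIAM J.~Comput.}, 2018.
\bibitem{FMPTW15} S.~Fiorini, S.~Massar, S.~Pokutta, H.~R.~Tiwary, R.~de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. {\em J.~ACM}, 2015.
\bibitem{GPT13} J.~Gouveia, P.~Parrilo, R.~Thomas. Lifts of convex sets and cone factorizations. {\em Math.~Oper.~Res.}, 2013.
\bibitem{Gri01} D.~Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. {\em Theoret.~Comput.~Sci.}, 2001.
\bibitem{Gri01k} D.~Grigoriev. Complexity of Positivstellensatz proofs for the knapsack. {\em Comput.~Complexity}, 2001.
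\bibitem{HKPRSS17} S.~Hopkins, P.~Kothari, A.~Potechin, P.~Raghavendra, T.~Schramm, D.~Steurer. The power of sum-of-squares for detecting hidden structures. FOCS 2017.
\bibitem{Kea98} M.~Kearns. Efficient noise-tolerant learning from statistical queries. {\em J.~ACM}, 1998.
\bibitem{KMR17} P.~Kothari, R.~Meka, P.~Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. STOC 2017.
\bibitem{KMOW17} P.~Kothari, R.~Mori, R.~O'Donnell, D.~Witmer. Sum of squares lower bounds for refuting any CSP. STOC 2017.
\bibitem{Lau03} M.~Laurent. Lower bound for the number of iterations in semidefinite hierarchies for the cut polytope. {\em Math.~Oper.~Res.}, 2003.
\bibitem{LRS15} J.~Lee, P.~Raghavendra, D.~Steurer. Lower bounds on the size of semidefinite programming relaxations. STOC 2015.
\bibitem{LNRW19} J.~Li, A.~Nikolov, I.~Razenshteyn, E.~Waingarten. On mean estimation for general norms with statistical queries. COLT 2019. arXiv:1902.02459.
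\bibitem{LP95} V.~Liskevich, M.~Perelmuter. Analyticity of submarkovian semigroups. {\em Proc.~Amer.~Math.~Soc.}, 1995.
\bibitem{MN14} M.~Mendel, A.~Naor. Nonlinear spectral calculus and super-expanders. {\em Publ.~Math.~IH\'ES}, 2014.
\bibitem{OD14} R.~O'Donnell. {\em Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{PR20} A.~Potechin, G.~Rajendran. Machinery for proving sum-of-squares lower bounds on certification problems. Preprint, 2020.
\bibitem{RRS17} P.~Raghavendra, S.~Rao, T.~Schramm. Strongly refuting random CSPs below the spectral threshold. STOC 2017.
\bibitem{RN55} F.~Riesz, B.~Sz.-Nagy. {\em Functional Analysis}. Ungar, 1955.
\bibitem{Sch08} G.~Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. FOCS 2008.
\end{thebibliography}}

\end{document}
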